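\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\law}{law}

\begin{document}

\title{The cost of annealing is linear in the Wasserstein action}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the query complexity of annealing along a path of $\beta$-log-smooth distributions on $\R^d$ with Wasserstein action $\A$, without assuming log-concavity or isoperimetry. Sampling to KL error $\ep^2$ takes $\beta\A/\ep^2$ queries. Estimating the normalizing constant along a geometric path to relative error $\ep$ takes $(\beta\A+d^{1/3}(\beta\A)^{2/3})/\ep^2$ queries. For $d\ge3$, our upper and lower bounds match up to one logarithm for proximal queries, and up to a subpolynomial factor for value-and-gradient queries. The previous upper bounds were $\widetilde O(d\beta^2\A^2/\ep^6)$ and $\widetilde O(d\beta^2\A^2/\ep^4)$. The exponent $1/3$ comes from an interpolation inequality between KL divergence and Wasserstein distance.
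\end{abstract}

\section{Introduction}

Annealing is a standard way to sample from a multimodal distribution and to compute its normalizing constant \cite{Jar97,Nea01}. One joins a tractable distribution $\pi_0$ to the target $\pi_1$ by a path $\pi_\theta\propto e^{-V_\theta}$, and runs a Markov chain whose stationary distribution moves along the path. Sampling from a general log-smooth distribution needs exponentially many queries \cite{HZ25}, so a useful guarantee must depend on the quality of the path. Mixing times are a poor measure of this quality, because annealing is used when the chain for $\pi_1$ mixes slowly.

Guo, Tao, and Chen \cite{GTC25,GTC26} proposed to measure the path by its \emph{action} $\A$, the integral of its squared speed in the $2$-Wasserstein metric. The action can be small even when the target mixes exponentially slowly. They proved that annealed Langevin Monte Carlo reaches KL error $\ep^2$ with $\widetilde O(d\beta^2\A^2/\ep^6)$ queries. They also proved that annealed importance sampling along a geometric path estimates the normalizing constant with $\widetilde O(d\beta^2\A^2/\ep^4)$ queries.\footnote{In those papers $\beta$ is the smoothness of the target, while ours bounds the smoothness along the whole path. The two agree up to a constant when the initial potential is $O(\beta)$-smooth, as it is in \cite{GTC26}.} Nagler, Falk, and Habring \cite{NFH26} used momentum to obtain a dependence of $\A^{1/2}/\ep^2$ on the action and the accuracy. Their bound needs strong convexity, and they leave the non-convex case open.

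These results do not say what annealing costs. We know of no query lower bound in terms of the action. In particular, it was not known whether momentum or interacting particles could achieve a $\sqrt{\A}$ dependence in general, or whether any power of the dimension is needed once the action is fixed.

We answer these questions. The optimal dependence on the action is linear. Sampling needs no power of the dimension, while estimating the normalizing constant needs $d^{1/3}$.

\subsection{Our contributions}

\begin{itemize}
\item We show that $N$ steps of annealing with the proximal sampler have KL error at most $\beta\A/N$, along any path.
\item We prove that $\KL(\mu\|\nu)\lesssim\beta W_2^2+d^{1/3}(\beta W_2^2)^{2/3}$ for any two $\beta$-log-smooth distributions, and use this to control the importance weights along geometric paths.
\item We prove lower bounds against all adaptive randomized algorithms. They hold for geometric paths that start at a Gaussian, even when exact proximal samples are available.
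\end{itemize}

The following statement collects the rates. Precise versions are in \S\ref{sec:results}.

\begin{thm}[Informal]
Let $d\ge3$, $a=\beta\A$, and $B=a+d^{1/3}a^{2/3}$. Up to factors $(da/\ep)^{o(1)}$, the number of value-and-gradient queries satisfies the bounds below. The first row covers all paths, and the other two cover geometric paths.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
Task & Previous bound & Upper bound & Lower bound\\
\midrule
Sampling, $\KL\le\ep^2$ & $da^2/\ep^6$ & $a/\ep^2$ & $a/\ep^2$\\
Normalizing constant, relative error $\ep$ & $da^2/\ep^4$ & $B/\ep^2$ & $B/\ep^2$\\
Sampling, $\TV\le\ep$ & $da^2/\ep^6$ & $\min\{a/\ep^2,B/\ep\}$ & $a/\ep$\\
\bottomrule
\end{tabular}
\end{center}
\end{thm}

The first two rows are tight for every relation between $a$ and $d$. The third is tight when $a\gtrsim d$, a condition that always holds on the path used in \cite{GTC26} (Remark~\ref{rmk:large}). We do not determine the rate in total variation when $a\ll d$.

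\subsection{Related works}

The comparison of an annealed process with a reference process that has the exact marginals is due, in this context, to \cite{GTC25,GTC26}. They use Girsanov's theorem to show that the continuous-time diffusion succeeds in time $O(\A/\ep^2)$. He et al.\ \cite{He26} develop a notion of action on finite state spaces. The action of a geometric path can be exponentially large \cite{GTC26}, and we do not address how to choose a good path.

The proximal sampler is due to \cite{LST21}, and was analyzed under isoperimetry in \cite{CCSW22,FYC23}. We implement its steps with the subpolynomial sampler of \cite{Ope26}. Guo et al.\ \cite{Guo26} give subpolynomial proximal samplers under log-Sobolev and Poincar\'e inequalities, and we claim no novelty for this implementation step.

Our proofs use several further ideas from earlier work. Chen et al.\ \cite{Che23} analyze the probability flow ODE by letting a corrector turn Wasserstein error into total variation error, after which the coupling can be restarted. We use this technique, and add up the errors in KL divergence as in the shifted composition method \cite{AC24}. The role of the symmetrized KL divergence in annealing with perfectly mixing transitions is known \cite{GMS13,ZB24}, as is rejection sampling with truncated weights \cite{BP23}. Our interpolation inequality is related to the bound of \cite{PW16}, which is linear in $W_2$, and to the total variation bounds of \cite{CW20}. Hidden wells appear in the lower bounds of \cite{CGLL23}, and products of randomly perturbed cells in those of \cite{GLL20}. What we add is a choice of scales that makes such instances have small action.

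\section{Preliminaries}

\subsection{Annealing paths and their action}

A path is a family of densities $\pi_\theta=e^{-V_\theta}/Z_\theta$ on $\R^d$, indexed by $\theta\in[0,1]$. If the path is absolutely continuous in $W_2$, then its speed
\[
|\dot\pi|_\theta=\lim_{s\to0}\frac{W_2(\pi_{\theta+s},\pi_\theta)}{|s|}
\]
exists almost everywhere. Its action is $\int_0^1|\dot\pi|_\theta^2\dd\theta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:action}
W_2^2(\pi_s,\pi_t)\le(t-s)\int_s^t|\dot\pi|_\theta^2\dd\theta\qquad(s\le t).
\end{equation}

\subsection{Proximal steps (corrector steps)}

For $\pi\propto e^{-V}$ and $h>0$, define the kernel
\[
K_h(y,\mathrm dx)\propto\exp\Bigl(-V(x)-\frac{|x-y|^2}{2h}\Bigr)\dd x .
\]
This is the conditional law of $X\sim\pi$ given $X+\sqrt h\,\xi=y$, where $\xi$ is an independent standard Gaussian. A proximal step from $x$ draws $y\sim\N(x,hI)$ and then samples from $K_h(y,\cdot)$. By Bayes' rule it preserves $\pi$. We write $K_{\theta,h}$ when $V=V_\theta$.

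\subsection{Query models}

A \emph{first-order query} at $(\theta,y)$ returns $V_\theta(y)$ and $\nabla V_\theta(y)$. A \emph{proximal query} at $(\theta,y,h)$, with $0<h\le1/(2\beta)$, returns these values together with a fresh sample from $K_{\theta,h}(y,\cdot)$. For $\beta$-smooth $V_\theta$, this distribution is strongly log-concave with condition number at most $3$.

An algorithm knows $d,\beta,\A,\ep$, and may draw independent samples from $\pi_0$ at unit cost. Its \emph{cost} is its largest expected number of queries over the admissible paths.

\section{Results}\label{sec:results}

\subsection{Assumptions}

\begin{asm}[smoothness]\label{a:smooth}
Each $V_\theta$ is $C^2$ with $\|\nabla^2V_\theta\|_{\rm op}\le\beta$, and each $\pi_\theta$ has a finite second moment.
\end{asm}

\begin{asm}[action]\label{a:action}
The path is absolutely continuous in $W_2$, with action at most $\A$.
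\end{asm}

\begin{asm}[geometric path]\label{a:geom}
We have $V_\theta=V_0+\lambda(\theta)U$, where $U=V_1-V_0$ and the schedule $\lambda$ is known, continuous, and nondecreasing, with $\lambda(0)=0$ and $\lambda(1)=1$.
\end{asm}

Assumption~\ref{a:geom} is needed only for the results that use importance weights. Throughout, $0<\ep\le1/2$ and
\[
a:=\beta\A,\qquad B:=a+d^{1/3}a^{2/3}.
\]
Since $\A$ is an upper bound, we assume $a\ge1$.

\subsection{Algorithms}

\begin{alg}[proximal annealing]\label{alg:anneal}
The input is a variance $h$ and a grid $0=\theta_0<\dots<\theta_N=1$.
\begin{enumerate}
\item Draw $x_0\sim\pi_0$ and set $\omega=1$.
\item For $k=1,\dots,N$:
\begin{itemize}
\item[] \textbf{Weight:} multiply $\omega$ by $\exp(V_{\theta_{k-1}}(x_{k-1})-V_{\theta_k}(x_{k-1}))$.
\item[] \textbf{Corrector:} draw $y_k\sim\N(x_{k-1},hI)$, and then $x_k\sim K_{\theta_k,h}(y_k,\cdot)$.
\end{itemize}
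\item Return $(x_N,\omega)$.
\end{enumerate}
\end{alg}

\begin{alg}[proximal annealing with rejection]\label{alg:reject}
The additional input is a number of trials $T$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:anneal} once, and call its weight $\omega^\circ$.
\item Repeat at most $T$ times: run Algorithm~\ref{alg:anneal} afresh to get $(x_N,\omega)$, and with probability $\min\{1,\omega/(8\omega^\circ)\}$ stop and return $x_N$.
\item If every trial is rejected, return $0$.
\end{enumerate}
\end{alg}

\subsection{Convergence guarantees}

\begin{thm}[Sampling]\label{thm:kl}
Under Assumptions~\ref{a:smooth} and~\ref{a:action}, Algorithm~\ref{alg:anneal} with $h=1/(2\beta)$ and $\theta_k=k/N$ satisfies
\[
\KL(\pi_1\,\|\,\law(x_N))\le\frac{\beta\A}{N}.
\]
In particular, $O(a/\ep^2)$ proximal queries give KL error $\ep^2$, and hence total variation error at most $\ep$.
\end{thm}

On a geometric path, the weight estimates the ratio of normalizing constants. It also improves the dependence on $\ep$ in total variation.

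\begin{thm}[Importance weights]\label{thm:weights}
Suppose Assumptions~\ref{a:smooth}--\ref{a:geom} hold. Take $h=1/(2\beta)$, and define the grid by $\theta_k+\lambda(\theta_k)=2k/N$.
\begin{enumerate}
\item For a suitable $N\asymp B/\ep^2$, the weight of Algorithm~\ref{alg:anneal} satisfies $|\omega Z_0/Z_1-1|\le\ep$ with probability at least $3/4$.
\item For suitable $N\asymp B/\ep$ and $T\asymp\log(1/\ep)$, the output of Algorithm~\ref{alg:reject} is within total variation distance $\ep$ of $\pi_1$. It uses $O(B/\ep)$ proximal queries in expectation.
\end{enumerate}
\end{thm}

\begin{thm}[First-order queries]\label{thm:first}
For every fixed $\chi>0$, the three guarantees in Theorems~\ref{thm:kl} and~\ref{thm:weights} can be achieved with first-order queries alone. The cost is multiplied by at most $C_\chi(da/\ep)^\chi$.
\end{thm}

As in \cite{Ope26}, Theorem~\ref{thm:first} counts queries and does not bound the computation between them.

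\subsection{Lower bounds}

\begin{thm}[Optimality]\label{thm:lower}
There are universal constants $a_0,\ep_0>0$ such that the following holds for all $d\ge3$, all $\beta,\A$ with $a\ge a_0$, and all $\ep\le\ep_0$. Consider an algorithm with proximal queries that succeeds on every path that satisfies Assumptions~\ref{a:smooth}--\ref{a:geom} and starts at a known Gaussian.
\begin{enumerate}
\item If it samples with KL error $\ep^2$, in either order of the arguments, its cost is $\Omega\bigl(\frac{a}{\ep^2\log(a/\ep)}\bigr)$.
\item If it samples with total variation error $\ep$, its cost is $\Omega\bigl(\frac{a}{\ep\log(a/\ep)}\bigr)$.
\item If it estimates $Z_1/Z_0$ to relative error $\ep$ with probability $3/4$, its cost is $\Omega\bigl(\frac{a}{\ep^2\log(a/\ep)}\bigr)$. When $a\le d$, its cost is also $\Omega(d^{1/3}a^{2/3}/\ep^2)$.
\end{enumerate}
\end{thm}

Since $B\le2a$ when $a\ge d$, the third part gives $\Omega(B/(\ep^2\log(a/\ep)))$ in all cases. The lower bounds apply to first-order queries too, since these return less information.

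\section{Proof overview}

\paragraph{Restarting the coupling.}
The action controls the distances $W_2(\pi_{\theta_{k-1}},\pi_{\theta_k})$. Without convexity, a Wasserstein error can grow by a constant factor at every step. The Gaussian noise in a proximal step converts each error into a divergence, which later steps cannot increase. The choice of divergence matters. The total variation bounds add up to about $\sqrt\beta$ times the length of the path, however fine the grid is. The KL errors are quadratic in the distances, and add up to $\beta\A/N$. We obtain this by comparing the algorithm with a reference chain that applies an optimal transport before each proximal step. The transport appears only in the analysis.

\paragraph{Controlling the weights.}
The weight is evaluated before the noise is added, so it gets no benefit from this regularization. Its analysis has an additional term, $\sum_k\KL(\pi_{\theta_{k-1}}\|\pi_{\theta_k})$. On a geometric path, a telescoping sum bounds this term by $2/N$ times the symmetrized KL divergence of the endpoints.

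\paragraph{The interpolation inequality.}
We must then bound the KL divergence of the endpoints by their Wasserstein distance. The HWI inequality does so at the price of the relative Fisher information. We bound the Fisher information by taking one explicit step of the Wasserstein gradient flow of the KL divergence. The step decreases the divergence by a multiple of the Fisher information, up to an error of order $d$ times the squared step size, and the divergence cannot become negative. Optimizing the step size gives $d^{1/3}$.

\paragraph{Lower bounds.}
In dimension three, collecting mass $w$ from a standard Gaussian into a cube of side $r$ costs action of order $w^2/r$. A well in this cube needs smoothness about $r^{-2}$, and it can be hidden among $M=r^{-3}$ cubes. Thus $a\approx w^2M$, while finding the well takes about $M$ queries. For the dimension term, we place random bumps of height $\alpha\le1$ on each of $d/3$ blocks of coordinates. Then $a\approx d\alpha^3$, while one function value has variance about $d\alpha^2\approx d^{1/3}a^{2/3}$.

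\section{Conclusion}

In the worst case, the cost of annealing is linear in the action, and momentum or multiple particles cannot improve this dependence. At a fixed action, estimating the normalizing constant is harder than sampling by a power of the dimension. Several questions remain.
\begin{itemize}
\item What is the optimal rate in total variation when $\beta\A\ll d$?
\item Does the rate $B/\ep^2$ for normalizing constants hold on paths that are not geometric?
\item Can the logarithm in Theorem~\ref{thm:lower} be removed, and what are the rates for $d\le2$?
\end{itemize}

\appendix

\section{Notation and overview}

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\mu(f)=\int f\dd\mu$ and $\Hel^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. The Hellinger distance is a metric, and every event $E$ satisfies
\begin{equation}\label{eq:hel}
\bigl|\sqrt{\mu(E)}-\sqrt{\nu(E)}\bigr|\le\Hel(\mu,\nu)\le\sqrt{\KL(\mu\|\nu)}.
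\end{equation}
Given a grid, put $\mu_k=\pi_{\theta_k}$ and $K^k=K_{\theta_k,h}$. Let $P$ be the law of the trajectory $(x_0,y_1,x_1,\dots,y_N,x_N)$ of Algorithm~\ref{alg:anneal}. Let $\widehat P$ be its law when each $K^k$ is replaced by an approximation $\widehat K^k$.

We prove the interpolation inequality in \S\ref{sec:interp} and analyze the exact chain in \S\ref{sec:exact}. We implement the corrector in \S\ref{sec:corr} and assemble the upper bounds in \S\ref{sec:end}. The lower bounds in \S\ref{sec:lower} can be read independently.

\section{Interpolation inequality}\label{sec:interp}

We use the HWI inequality \cite[Theorem 3]{OV00}. If $\mu,\nu$ have finite second moments, $\nu\propto e^{-\widetilde V}$ with $\widetilde V\in C^2$, and $\nabla^2\widetilde V\succeq-\beta I$, then
\begin{equation}\label{eq:hwi}
\KL(\mu\|\nu)\le W_2(\mu,\nu)\sqrt{\mathcal I}+\frac\beta2W_2^2(\mu,\nu),\qquad \mathcal I:=\E_\mu\Bigl|\nabla\log\frac\mu\nu\Bigr|^2 .
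\end{equation}

\begin{lem}[Interpolation]\label{lem:interp}
Let $\mu\propto e^{-V}$ and $\nu\propto e^{-\widetilde V}$ have finite second moments, where $V,\widetilde V\in C^2(\R^d)$ have Hessians of operator norm at most $\beta$. With $\sigma=\beta W_2^2(\mu,\nu)$,
\[
\KL(\mu\|\nu)\lesssim\sigma+d^{1/3}\sigma^{2/3}.
\]
\end{lem}

\begin{proof}
Rescale so that $\beta=1$, and assume $\sigma>0$. Put $f=\widetilde V-V$, so that $\mathcal I=\E_\mu|\nabla f|^2$ and $\|\nabla^2f\|_{\rm op}\le2$. All gradients grow at most linearly. Hence $\mathcal I$ and $\KL(\mu\|\nu)$ are finite, and integration by parts gives $\E_\mu\Delta f=\E_\mu\langle\nabla V,\nabla f\rangle$.

For $0<t\le1/4$, the map $\Phi=\mathrm{id}-t\nabla f$ is a $C^1$ diffeomorphism. We use the change of variables formula, the smoothness of $\widetilde V$, and the inequality $-\log(1-s)\le s+s^2$ for $|s|\le1/2$. They give
\begin{align*}
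0\le\KL(\Phi_\#\mu\|\nu)
&=\KL(\mu\|\nu)+\E_\mu\bigl[\widetilde V\circ\Phi-\widetilde V-\log\det(I-t\nabla^2f)\bigr]\\
&\le\KL(\mu\|\nu)+\E_\mu\Bigl[-t\langle\nabla\widetilde V,\nabla f\rangle+\frac{t^2}2|\nabla f|^2+t\Delta f\Bigr]+4t^2d\\
&=\KL(\mu\|\nu)-\Bigl(t-\frac{t^2}2\Bigr)\mathcal I+4t^2d .
\end{align*}
Therefore
\begin{equation}\label{eq:fisher}
\tfrac78\,t\,\mathcal I\le\KL(\mu\|\nu)+4t^2d .
\end{equation}
Combining this with \eqref{eq:hwi} and $\sqrt{\sigma\mathcal I}\le t\mathcal I/4+\sigma/t$, we get
\[
\KL(\mu\|\nu)\le\frac27\KL(\mu\|\nu)+\frac87t^2d+\frac\sigma t+\frac\sigma2 .
\]
Thus $\KL(\mu\|\nu)\lesssim t^2d+\sigma/t$. Take $t=\min\{1/4,(\sigma/d)^{1/3}\}$.
\end{proof}

\begin{rmk}\label{rmk:large}
The path in \cite{GTC26}, scaled so that our $\beta$ equals $1$, has $V_0=V_1+|x|^2/3$. Under $\pi_0$ we have $\E\langle x,\nabla V_0\rangle=d$ and $\E|\nabla V_0|^2\le d$, so $\E|x|^2\ge d$. For $(\mu,\nu)=(\pi_0,\pi_1)$ this gives $\mathcal I\ge4d/9$. Then \eqref{eq:fisher} with $t=1/20$ gives $\KL(\pi_0\|\pi_1)\gtrsim d$, and Lemma~\ref{lem:interp} forces $a\ge\sigma\gtrsim d$. So $B\asymp a$ on that path.
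\end{rmk}

\section{Annealing with exact corrector steps}\label{sec:exact}

\subsection{The reference chain}

\begin{lem}[Reference chain]\label{lem:ref}
For every grid and every $h>0$, there is a law $R$ on trajectories under which $x_k\sim\mu_k$ and $y_k\sim\mu_k*\N(0,hI)$ for all $k$, and such that
\begin{align}
\KL(R\|P)&\le\frac{\A}{2h}\max_k(\theta_k-\theta_{k-1}),\label{eq:RP}\\
\KL(R\|\widehat P)&=\KL(R\|P)+\sum_{k=1}^N\E_R\KL\bigl(K^k(y_k,\cdot)\,\|\,\widehat K^k(y_k,\cdot)\bigr).\label{eq:RPhat}
\end{align}
\end{lem}

\begin{proof}
Start from $x_0\sim\mu_0$. Given $x_{k-1}$, draw $x'_k$ from its conditional law in an optimal coupling of $\mu_{k-1}$ and $\mu_k$. Then draw $y_k\sim\N(x'_k,hI)$ and $x_k\sim K^k(y_k,\cdot)$. Let $R$ be the law of this Markov chain with the $x'_k$ omitted. The claims about the marginals follow by induction, because a proximal step preserves $\mu_k$.

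The laws $R$ and $P$ differ only in the transitions from $x_{k-1}$ to $y_k$. By the chain rule and the convexity of the KL divergence,
\[
\KL(R\|P)\le\sum_k\E\KL\bigl(\N(x'_k,hI)\,\|\,\N(x_{k-1},hI)\bigr)=\frac1{2h}\sum_kW_2^2(\mu_{k-1},\mu_k).
\]
Now \eqref{eq:action} gives \eqref{eq:RP}. The identity \eqref{eq:RPhat} is the chain rule again.
\end{proof}

\subsection{The weights}

\begin{lem}[Weights]\label{lem:weights}
Suppose Assumptions~\ref{a:smooth}--\ref{a:geom} hold, use the grid of Theorem~\ref{thm:weights}, and let $h>0$. Put $\rho=\omega Z_0/Z_1$. Then $\rho P$ is a probability measure under which $x_N\sim\pi_1$, and
\[
\KL(R\|P)+\E_P(\sqrt\rho-1)^2\lesssim\frac{\A/h+B}N .
\]
\end{lem}

\begin{proof}
Let $\rho_k=\prod_{j\le k}(\mu_j/\mu_{j-1})(x_{j-1})$, so that $\rho=\rho_N$. Suppose that $x_{k-1}\sim\mu_{k-1}$ under $\rho_{k-1}P$. Then $x_{k-1}\sim\mu_k$ under $\rho_kP$. The next proximal step is unaffected by this reweighting and preserves $\mu_k$, so $x_k\sim\mu_k$ under $\rho_kP$. The first claim follows by induction.

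The increments of both $\theta_k$ and $\lambda_k:=\lambda(\theta_k)$ are at most $2/N$. Hence $\KL(R\|P)\le\A/(hN)$. Since $R$ has the exact marginals,
\[
\KL(R\|\rho P)=\KL(R\|P)-\E_R\log\rho=\KL(R\|P)+\sum_k\KL(\mu_{k-1}\|\mu_k).
\]
Put $u_k=\mu_k(U)$, which is finite because $U$ grows at most quadratically. The function $\log(\mu_{k-1}/\mu_k)$ equals $(\lambda_k-\lambda_{k-1})U$ plus a constant, so
\[
\KL(\mu_{k-1}\|\mu_k)+\KL(\mu_k\|\mu_{k-1})=(\lambda_k-\lambda_{k-1})(u_{k-1}-u_k).
\]
It follows that $u_{k-1}\ge u_k$. (If $\lambda_k=\lambda_{k-1}$, the two measures coincide.) Summing over $k$,
\[
\sum_k\KL(\mu_{k-1}\|\mu_k)\le\frac2N(u_0-u_N)=\frac2N\bigl(\KL(\pi_0\|\pi_1)+\KL(\pi_1\|\pi_0)\bigr)\lesssim\frac BN .
\]
The last step uses Lemma~\ref{lem:interp} and $\beta W_2^2(\pi_0,\pi_1)\le a$. Finally, the triangle inequality and \eqref{eq:hel} give
\[
\E_P(\sqrt\rho-1)^2=\Hel^2(P,\rho P)\le2\KL(R\|P)+2\KL(R\|\rho P).\qedhere
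\]
\end{proof}

\section{Corrector step from gradient queries}\label{sec:corr}

In this section $\pi\propto e^{-V}$ and $\|\nabla^2V\|_{\rm op}\le\beta$. For a function $F$, write $\nu_F(\mathrm dz)\propto e^{-|z|^2/2-F(z)}\dd z$. We quote the following result, specialized to center $0$ and scale $1$.

\begin{lem}[{\cite[\S2, ``Noisy near-quadratic sampling'']{Ope26}}]\label{lem:ope}
Fix $0<\kappa<1$, an integer $k_0\ge2$, and $t>0$ with $40(k_0+2)t<1/4$. For every sufficiently large integer $D$, there is a procedure with the following property. For every $F\in C^2(\R^D)$ with $\|\nabla^2F\|_{\rm op}\le D^{-\kappa}$, it makes at most $\operatorname{polylog}(D)D^{\kappa t}$ queries to $\nabla F$, and its output is within total variation distance
\[
\operatorname{polylog}(D)\,D^{-\kappa k_0}\bigl(\sqrt D+|\nabla F(0)|\bigr)
\]
of $\nu_F*\N(0,I)$. The constants and the threshold on $D$ depend only on $\kappa,k_0,t$.
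\end{lem}

Take $k_0=\lceil3/\kappa\rceil$ and any admissible $t$. For $D$ above a threshold $D_\kappa$, the procedure makes at most $D^\kappa$ queries and has error at most
\begin{equation}\label{eq:primitive}
D^{-2}(1+|\nabla F(0)|).
\end{equation}
The same holds for $F$ on $\R^d$ with $d\le D$, by adding coordinates on which $F$ does not depend. We take $D_\kappa$ large enough that $D_\kappa^{-\kappa}\le1/2$.

\begin{lem}[Gradient moments]\label{lem:mom}
If $y\sim\pi*\N(0,sI)$ with $s\le1/\beta$, then $\E|\nabla V(y)|^4\lesssim\beta^2d^2$.
\end{lem}

\begin{proof}
The diffeomorphism $\Phi=\mathrm{id}-\nabla V/(2\beta)$ satisfies $\det\nabla\Phi\ge2^{-d}$ and $V\circ\Phi\le V-3|\nabla V|^2/(8\beta)$. Since $\int(\pi\circ\Phi)\det\nabla\Phi=1$, we get $\E_\pi\exp(3|\nabla V|^2/(8\beta))\le2^d$. Hence $\E_\pi|\nabla V|^4\lesssim\beta^2d^2$. Conclude with $|\nabla V(x+\sqrt s\,\xi)|\le|\nabla V(x)|+\sqrt\beta\,|\xi|$.
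\end{proof}

As in \cite{Ope26}, we remove the added Gaussian by repeatedly halving the variance.

\begin{lem}[Approximate corrector]\label{lem:corr}
Let $D\ge\max\{d,D_\kappa\}$ and $h=D^{-\kappa}/\beta$. There is a kernel $\widehat K$ that uses $O(D^\kappa\log D)$ gradient queries and satisfies, for $y\sim\pi*\N(0,hI)$,
\[
\E\TV\bigl(K_h(y,\cdot),\widehat K(y,\cdot)\bigr)\lesssim\frac1D,\qquad
\E\KL\bigl(K_h(y,\cdot)\,\|\,\widehat K(y,\cdot)\bigr)\lesssim\frac{d+\log D}{\sqrt D}.
\]
\end{lem}

\begin{proof}
Put $h_j=2^{-j}h$ and $v_0=y$. Consider the exact recursion
\[
F_j(z)=V(v_j+\sqrt{h_j}\,z),\qquad \zeta_j\sim\nu_{F_j}*\N(0,I),\qquad v_{j+1}=v_j+\tfrac12\sqrt{h_j}\,\zeta_j .
\]
Write $\zeta_j=z+\xi$ with $z\sim\nu_{F_j}$ and $\xi$ an independent standard Gaussian. Given $v_j$, the point $X=v_j+\sqrt{h_j}\,z$ has law $K_{h_j}(v_j,\cdot)$. Given also $\zeta_j$, the density of $z$ is proportional to $\exp(-F_j(z)-|z-\zeta_j/2|^2)$, so $X$ has law $K_{h_{j+1}}(v_{j+1},\cdot)$. Therefore
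\[
K_h(y,\cdot)=\E[K_{h_J}(v_J,\cdot)\mid y]\qquad\text{for every }J.
\]
If $v_j\sim\pi*\N(0,h_jI)$, then by Bayes' rule $X\sim\pi$, and $v_j-X\sim\N(0,h_jI)$ is independent of $X$. Since $v_{j+1}-X=\frac12(v_j-X+\sqrt{h_j}\,\xi)$, induction gives $v_j\sim\pi*\N(0,h_jI)$ for all $j$.

We run $J=\lceil3\log_2D\rceil$ steps of the recursion, drawing each $\zeta_j$ by Lemma~\ref{lem:ope}, and output a sample from $\N(v_J,h_JI)$. The lemma applies because $\|\nabla^2F_j\|_{\rm op}\le D^{-\kappa}$. Couple this procedure with the exact recursion until their first disagreement. By \eqref{eq:primitive} and Lemma~\ref{lem:mom}, they disagree with probability at most
\[
\sum_{j<J}D^{-2}\bigl(1+\sqrt{h_j}\,\E|\nabla V(v_j)|\bigr)\lesssim D^{-2}(J+\sqrt d)\lesssim1/D,
\]
where the expectations are along the exact recursion. The measure $\nu_{F_J}$ is $\frac12$-strongly log-concave, so its log-Sobolev inequality gives
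\[
\E\KL(\N(0,I)\|\nu_{F_J})\le h_J\,\E|\nabla V(v_J+\sqrt{h_J}\,\xi)|^2\lesssim2^{-J}d\le D^{-2}.
\]
By Pinsker's inequality, the final Gaussian approximation adds an error of $O(1/D)$.

Define $\widehat K(y,\cdot)$ to follow this procedure with probability $1-1/D$, and otherwise to sample from $\N(y,4hI)$. This kernel satisfies the total variation bound.

For the KL bound, put $g=\nabla F_0(0)=\sqrt h\,\nabla V(y)$. Since $\|\nabla^2F_0\|_{\rm op}\le1/2$,
\[
\frac{|z|^2}8-2|g|^2\le\frac{|z|^2}2+F_0(z)-F_0(0)\le\langle g,z\rangle+\frac{3|z|^2}4 .
\]
These inequalities give $\nu_{F_0}\le6^{d/2}e^{2|g|^2}\N(0,4I)$. Hence $K_h(y,\cdot)\le\Lambda\widehat K(y,\cdot)$ with $\Lambda=D\,6^{d/2}e^{2|g|^2}$. Whenever $\mu\le\Lambda\nu$, we have
\[
\KL(\mu\|\nu)\le(1+\log\Lambda)\TV(\mu,\nu),
\]
because $s\log s\le(1+\log\Lambda)(s-1)_+$ for $0\le s\le\Lambda$. Take expectations, and use Cauchy--Schwarz, $\TV^2\le\TV$, and $\E|g|^4\lesssim d^2$.
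\end{proof}

\section{End-to-end analysis}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Under $R$ we have $x_N\sim\pi_1$. By data processing and \eqref{eq:RP}, $\KL(\pi_1\|\law(x_N))\le\A/(2hN)=\beta\A/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $0<\eta\le1/8$. By Lemma~\ref{lem:weights}, a choice of $N\asymp(\A/h+B)/\eta$ ensures
\begin{equation}\label{eq:eta}
\KL(R\|P)\le\eta,\qquad\E_P(\sqrt\rho-1)^2\le\eta .
\end{equation}
For $h=1/(2\beta)$, this is $N\asymp B/\eta$.

For the first part, $|\rho-1|>\ep$ implies $|\sqrt\rho-1|>\ep/3$. By Markov's inequality this has probability at most $9\eta/\ep^2$. Take $\eta=c\ep^2$ with $c$ a small constant.

For the second part, take $T=\lceil32\log(1/\eta)\rceil$. By \eqref{eq:eta}, the first run has $\rho^\circ:=\omega^\circ Z_0/Z_1\in[1/2,2]$ except with probability $12\eta$. Condition on such a value, and put $t=8\rho^\circ\in[4,16]$. A trial is accepted with probability $m/t$, where $m=\E_P\min\{\rho,t\}$. An accepted trajectory has law $\min\{\rho,t\}P/m$. We have
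\[
1-m=\E_P(\rho-t)_+\le\E_P[\rho\,\mathbf 1_{\rho\ge4}]\le4\,\E_P(\sqrt\rho-1)^2\le4\eta .
\]
Both the accepted law and $\rho P$ dominate the measure $\min\{\rho,t\}P$, which has mass $m$. Their total variation distance is therefore at most $4\eta$. Also $m/t\ge1/32$, so all $T$ trials fail with probability at most $\eta$.

Since $x_N\sim\pi_1$ under $\rho P$, the total error is at most $17\eta$. The expected number of runs is at most $1+32+12\eta T=O(1)$. Take $\eta=c\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Put $S=da/\ep$, $\kappa=\min\{1/8,\chi/41\}$, and $D=\lceil CS^{20}\rceil$, where $C\ge D_\kappa$ is a large constant. Use $h=D^{-\kappa}/\beta$ and the correctors of Lemma~\ref{lem:corr}. For sampling in KL, take $N=\lceil D^\kappa a/\ep^2\rceil$. For the other two tasks, choose $N$ to satisfy \eqref{eq:eta} as above.

In each case $N$ grows by a factor $O(D^\kappa)$, and each step costs $O(D^\kappa\log D)$ queries. The cost of a run thus grows by a factor $O(D^{2\kappa}\log D)\le C_\chi S^\chi$. Also $N\lesssim D^\kappa S^2$, so
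\begin{equation}\label{eq:small}
\frac{N(d+\log D)}{\sqrt D}\lesssim S^3D^{-1/4}\le C^{-1/4}\ep^2 .
\end{equation}

For sampling in KL, combine \eqref{eq:RP}, \eqref{eq:RPhat}, Lemma~\ref{lem:corr}, and \eqref{eq:small}. They give $\KL(R\|\widehat P)\le\ep^2/2+O(C^{-1/4}\ep^2)\le\ep^2$, and data processing applies as before.

For the other two tasks, we compare $\widehat P$ with $P$. Let $E$ be the event that $\TV(K^k(y_k,\cdot),\widehat K^k(y_k,\cdot))>D^{-1/2}$ for some $k$. Lemma~\ref{lem:corr} and Markov's inequality give $R(E)\lesssim N/\sqrt D$. By \eqref{eq:hel} and \eqref{eq:eta}, $P(E)\le2R(E)+2\eta$. Coupling the chains step by step, and taking $C$ large in \eqref{eq:small}, we obtain
\[
\TV(P,\widehat P)\le P(E)+N/\sqrt D\lesssim\eta .
\]
The failure probability of the estimator therefore grows by $O(\eta)$.

For Algorithm~\ref{alg:reject}, couple the runs one at a time. Whether the exact algorithm uses a given run depends only on the earlier runs. So the probability that it uses a run on which the coupling fails is at most $\TV(P,\widehat P)$ times its expected number of runs, which is $O(\eta)$. The error grows by $O(\eta)$, and the expected number of runs grows by $O(\eta T)=O(1)$. Both guarantees follow when the constant $c$ in the choice of $\eta$ is small enough.
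\end{proof}

\section{Lower bounds}\label{sec:lower}

Dilating space by a factor $s$ multiplies the action by $s^2$ and the smoothness by $s^{-2}$. It preserves the query model and all three tasks. It therefore suffices to construct instances that are $\beta$-smooth for some value of $\beta$ and have action at most $a/\beta$. We always take $V_0(x)=|x|^2/2$.

\subsection{The action of a local perturbation}

Let $\gamma$ be the standard Gaussian on $\R^3$, and let $(\mathsf P_t)$ be the Ornstein--Uhlenbeck semigroup. For $\varphi\in L^2(\gamma)$, define
\[
\|\varphi\|_{-1}^2:=\sup_{\gamma(|\nabla f|^2)\le1}\Cov_\gamma(\varphi,f)^2=\int_0^\infty\Cov_\gamma(\varphi,\mathsf P_t\varphi)\dd t .
\]
The equality follows from the Hermite expansion. That expansion also shows that $\|\cdot\|_{-1}$ is a Hilbert seminorm, vanishes on constants, and is at most the $L^2(\gamma)$ norm. By the Riesz representation theorem, there is a vector field $\mathsf j_\varphi$ with $\|\mathsf j_\varphi\|_{L^2(\gamma)}=\|\varphi\|_{-1}$ and $\Cov_\gamma(\varphi,f)=\gamma(\langle\mathsf j_\varphi,\nabla f\rangle)$ for all test functions $f$.

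For $0<r\le1$, partition $\R^3$ into cubes $Q=r(j+[0,1)^3)$ with $j\in\mathbb Z^3$.

\begin{lem}[Action estimates]\label{lem:neg}
\leavevmode
\begin{enumerate}
\item If $\varphi$ is supported in one cube $Q$, then $\|\varphi\|_{-1}^2\lesssim r^2\gamma(Q)\|\varphi\|_\infty^2$.
\item If $\varphi$ is smooth and $r\mathbb Z^3$-periodic, then $\|\varphi\|_{-1}\lesssim r\|\varphi\|_\infty$.
\item Let $\theta\mapsto g_\theta\ge0$ be $C^1$ in the supremum norm, with $\gamma(g_\theta)\le2$. Then the path $\nu_\theta\propto(1+g_\theta)\gamma$ is absolutely continuous, and
\[
|\dot\nu|_\theta\lesssim\|\dot g_\theta\|_{-1}+|\gamma(\dot g_\theta)|\,\|g_\theta\|_{-1}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For the first part, the Lebesgue transition density of $\mathsf P_t$ is $O(t^{-3/2})$ for $t\le1$. In this range,
\[
\Cov_\gamma(\varphi,\mathsf P_t\varphi)\le\gamma(\varphi\,\mathsf P_t\varphi)\lesssim\|\varphi\|_\infty^2\,\gamma(Q)\min\{1,r^3t^{-3/2}\}.
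\]
For $t\ge1$, the covariance is at most $e^{1-t}$ times its value at $t=1$. Integrating over $t$ gives the claim.

For the second part, let $\varphi_i$ be the average of $\varphi$ over one period in each of the first $i$ coordinates. Thus $\varphi_0=\varphi$ and $\varphi_3$ is constant. Let $b_i$ be the antiderivative of $\varphi_{i-1}-\varphi_i$ in $x_i$ that vanishes at $x_i=0$. The integrand has mean zero over a period, so $|b_i|\le2r\|\varphi\|_\infty$. Also $\operatorname{div}b=\varphi-\varphi_3$. If $\gamma(f)=0$, integration by parts and the Gaussian Poincar\'e inequality give
\[
\Cov_\gamma(\varphi,f)=\gamma\bigl(f\langle b,x\rangle-\langle b,\nabla f\rangle\bigr)\lesssim r\|\varphi\|_\infty\,\gamma(|\nabla f|^2)^{1/2}.
\]

For the third part, the density $p_\theta=(1+g_\theta)/(1+\gamma(g_\theta))$ of $\nu_\theta$ relative to $\gamma$ is at least $1/3$. The velocity field $\mathsf j_{\dot p_\theta}/p_\theta$ solves the continuity equation for $(\nu_\theta)$, and its $L^2(\nu_\theta)$ norm is at most $\sqrt3\,\|\dot p_\theta\|_{-1}$. A weakly continuous solution of the continuity equation whose velocity has integrable $L^2$ norm is absolutely continuous, with speed at most that norm \cite[Theorem 8.3.1]{AGS08}. The quotient rule for $\dot p_\theta$ gives the stated bound.
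\end{proof}

Fix a smooth function $\psi:\R^3\to[0,1]$ that is supported in $(0,1)^3$ and equals $1$ on $[1/4,3/4]^3$. Put $c_\psi=\max\{1,\sup\|\nabla^2\psi\|_{\rm op}\}$. For the cube $Q$ with index $j$, put $\psi_Q(x)=\psi(x/r-j)$.

\subsection{A hidden well}

\begin{lem}[Hidden well]\label{lem:well}
There are universal constants $a_0,c_0>0$ such that the following holds for $a\ge a_0$, $0<w\le1$, and $d\ge3$. There are $M\asymp a/(w^2\log(a/w))$ disjoint sets $E_Q\subset\R^d$ and corresponding admissible paths, with a common schedule and a common value of $\beta$, such that:
\begin{enumerate}
\item On path $Q$, we have $\pi_1(E_Q)\ge c_0w$ and $Z_1/Z_0\ge1+c_0w$.
\item For any proximal query, let $\Delta_Q$ be the total variation distance between the answers on path $Q$ and on the constant path $U=0$. Then $\sum_Q\Delta_Q\lesssim1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $M$ be the largest perfect cube not exceeding $ca/(w^2\log(a/w))$, where $c$ is a small constant. Put $r=M^{-1/3}$ and $H=\log(wM)$. If $a_0$ is large in terms of $c$, then $1\le H\le\log(a/w)$. For each of the $M$ cubes $Q\subset[0,1)^3$, set
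\[
U(x)=-H\psi_Q(x_1,x_2,x_3),\qquad\lambda(\theta)=\frac1H\log\bigl(1+\theta(e^H-1)\bigr),\qquad E_Q=Q\times\R^{d-3}.
\]
These paths are $\beta$-smooth with $\beta=2c_\psi H/r^2$.

Only the first three coordinates change along the path. Their law is proportional to $(1+g_\theta)\gamma$, where $g_\theta=e^{\lambda(\theta)H\psi_Q}-1$. Both $g_\theta$ and $\dot g_\theta$ are supported in $Q$ and take values in $[0,e^H]$. For the derivative, this holds because $\dot g_\theta\le\lambda'He^{\lambda H}=e^H-1$. Since $\gamma(Q)\le1/M$, both functions have $\gamma$-mean at most $w\le1$. Parts 1 and 3 of Lemma~\ref{lem:neg} now give
\[
\beta\,|\dot\pi|_\theta^2\lesssim\frac H{r^2}\cdot\frac{r^2e^{2H}}M=Hw^2M\le ca .
\]
So the action is at most $a/\beta$ when $c$ is small.

The set $\{\psi_Q=1\}$ has $\gamma$-measure at least $2c_0/M$, for a universal $c_0\in(0,1)$. Since $e^H-1\ge e^H/2$, we get $1+c_0w\le Z_1/Z_0\le2$. It follows that $\pi_1(E_Q)\ge e^Hc_0/M=c_0w$.

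Now fix a query $(\theta,y,h)$. The value and gradient agree with those of the constant path unless $y\in E_Q$. On the constant path, the sample has a Gaussian law $\Gamma$ with variance at most $h\le r^2/(4H)$ in each coordinate. On path $Q$ its law is proportional to $(1+g_\theta)\Gamma$, which is within total variation distance $\Gamma(g_\theta)\le e^H\Gamma(E_Q)$ of $\Gamma$.

Consider the cube that contains the first three coordinates of the mean of $\Gamma$. For $i\ge1$, there are $O(i^2)$ cubes whose index is at $\ell^\infty$ distance $i+1$ from the index of that cube. For each of them, a Gaussian tail bound gives $e^H\Gamma(E_Q)\le e^{H-2i^2H}\le e^{-i^2}$. The $27$ closer cubes, and the cube with $y\in E_Q$, contribute at most $1$ each. Hence $\sum_Q\Delta_Q\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, except for the last bound]
Let an algorithm have cost $q$. The constant path is admissible, so the algorithm makes at most $q$ queries on it in expectation. Couple this run with the run on path $Q$ until the answers first differ. The probability that they ever differ is at most the expected sum of $\Delta_Q$ over the queries of the run on the constant path. By Lemma~\ref{lem:well}, these probabilities sum over $Q$ to $O(q)$.

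Suppose the algorithm is a sampler. The sets $E_Q$ are disjoint, so there is a path $Q$ on which its output law $\nu$ satisfies
\[
\nu(E_Q)\lesssim(q+1)/M .
\]
For KL error $\ep^2$, take $w=4\ep^2/c_0$. Then $\pi_1(E_Q)\ge4\ep^2$, and \eqref{eq:hel} forces $\nu(E_Q)\ge\ep^2$. Thus $q+1\gtrsim\ep^2M\gtrsim a/(\ep^2\log(a/\ep))$. For total variation error $\ep$, take $w=2\ep/c_0$. Then $\nu(E_Q)\ge\ep$, so $q+1\gtrsim\ep M\gtrsim a/(\ep\log(a/\ep))$. The additive $1$ is absorbed when $a_0$ is large.

For an estimator, take $w=3\ep/c_0$. A correct answer is at most $1+\ep$ on the constant path, and at least $(1-\ep)(1+3\ep)>1+\ep$ on every path $Q$. So for every $Q$, the two runs differ with probability at least $1/2$. Hence $q\gtrsim M\gtrsim a/(\ep^2\log(a/\ep))$.

In all three cases, $w\le1$ when $\ep_0$ is small.
\end{proof}

\subsection{A rough potential}

\begin{proof}[Proof of the last bound in Theorem~\ref{thm:lower}]
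Let $a\le d$. Put $n=\lfloor d/3\rfloor$ and $\alpha=c(a/d)^{1/3}\le1$, where $c$ is a small constant. Let $x^{(1)},\dots,x^{(n)}\in\R^3$ be disjoint blocks of coordinates. Take $\lambda(\theta)=\theta$ and
\[
U(x)=-\alpha\sum_{\ell=1}^n\sum_Qs_{\ell,Q}\,\psi_Q(x^{(\ell)}).
\]
Here $Q$ ranges over all cubes, and the bits $s_{\ell,Q}$ are independent Bernoulli variables with mean
\[
p\in\{\tfrac12,\tfrac12+\delta\},\qquad\delta=\frac{64\ep}{n\alpha}.
\]
Since $n\alpha\gtrsim c$, we have $\delta\le1/4$ when $\ep_0$ is small in terms of $c$. The Hessian of $U$ is block diagonal. For $r^2\le\alpha$, every such path is therefore $\beta$-smooth with $\beta=2c_\psi\alpha/r^2$. We show that an estimator of $Z_1/Z_0$ gives a test for $p$.

\emph{The action.} Each $\pi_\theta$ is a product measure, so its squared speed is at most the sum of the squared speeds of the blocks. One block has law proportional to $(1+g_\theta)\gamma$, where
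\[
g_\theta=\sum_Qs_Q\bigl(e^{\theta\alpha\psi_Q}-1\bigr)\in[0,2\alpha].
\]
Each of $g_\theta$ and $\dot g_\theta$ has the form $\sum_Qs_Q\varphi_Q$. Here the $\varphi_Q$ are translates of one smooth function, are supported in their cubes, and are bounded by $3\alpha$. By independence and parts 1 and 2 of Lemma~\ref{lem:neg},
\[
\E\Bigl\|\sum_Qs_Q\varphi_Q\Bigr\|_{-1}^2=p^2\Bigl\|\sum_Q\varphi_Q\Bigr\|_{-1}^2+p(1-p)\sum_Q\|\varphi_Q\|_{-1}^2\lesssim r^2\alpha^2 .
\]
By part 3, $\beta$ times the expected action is $O(n\alpha^3)=O(c^3a)$. We fix $c$ so that the path is admissible with probability at least $0.99$, for both values of $p$ and every $r\le\sqrt\alpha$.

\emph{The normalizing constant.} Let $m=\int_{[0,1]^3}(e^{\alpha\psi}-1)\in[\alpha/8,2\alpha]$. As $r\to0$, the mean of $\gamma(g_1)$ tends to $pm$. Its variance is at most $4\alpha^2\max_Q\gamma(Q)$, which tends to $0$. Hence $Z_1/Z_0\to z_p:=(1+pm)^n$ in probability. Moreover,
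\[
\frac{z_{1/2+\delta}}{z_{1/2}}=\Bigl(1+\frac{\delta m}{1+m/2}\Bigr)^n\ge1+\frac{n\delta\alpha}{16}=1+4\ep>\frac{1+\ep}{1-\ep}.
\]
Choose a threshold strictly between $(1+\ep)z_{1/2}$ and $(1-\ep)z_{1/2+\delta}$. Fix $r$ so small that, with probability at least $0.99$ under either value of $p$, every estimate with relative error $\ep$ lies on the correct side of the threshold.

Now take an estimator of cost $q$, and stop it if it attempts more than $100q$ queries. On an admissible path, this happens with probability at most $0.01$. Comparing its output with the threshold tests $p$ with error at most $1/4+0.03$ under each hypothesis.

\emph{The information in a query.} The value and gradient at a point are determined by $n$ bits, one for each block. The proximal sample has independent blocks. Each block can be generated by rejection sampling: propose a point $x$ from the Gaussian that corresponds to $U=0$, find its cube $Q$, and accept with probability
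\[
\exp\bigl(\theta\alpha(s_{\ell,Q}\psi_Q(x)-1)\bigr)\ge1/e .
\]
Each proposal reads one bit. A proximal query can thus be simulated by reading at most $4n$ bits in expectation, whatever their values. Stopping the test if it attempts to read more than $40000\,nq$ bits adds at most $0.01$ to its error.

Each newly read bit is a fresh Bernoulli variable with mean $p$, however its index was chosen. So $O(nq)$ independent bits distinguish the two values of $p$ with error at most $0.29$. The KL divergence for one bit is at most $4\delta^2$, and Pinsker's inequality gives $nq\delta^2\gtrsim1$. Therefore
\[
q\gtrsim\frac{n\alpha^2}{\ep^2}\asymp\frac{d^{1/3}a^{2/3}}{\ep^2}.\qedhere
\]
\end{proof}

\end{document}
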